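# Minimax Theory for the Value of Labels in High-dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised and unsupervised learning of Gaussian mixtures have so far been compared one problem at a time. We determine the largest possible gap between them. Consider $K$ isotropic Gaussians with equal weights and known variance. Any testing or feature selection problem that can be solved with $m$ labeled observations can be solved with $O(m^K)$ unlabeled ones, and a corresponding statement holds for the clustering loss. The constants do not depend on the dimension, the mean separation, or the structure assumed of the means. The exponent $K$ is optimal. In particular, for two components, removing the labels can square the sample complexity and can do no more.

## 1 Introduction

Much of the theory of high-dimensional clustering carries ideas from supervised learning over to mixtures. Azizyan, Singh and Wasserman (2013) did this for sparsity. They considered two Gaussians in $\mathbb R^d$ with variance $\sigma^2$ and small separation $\lambda$. They showed that clustering takes about $d\sigma^4/\lambda^4$ observations, and that the dependence on $d$ becomes logarithmic when few features are relevant.

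It is natural to ask whether sparsity is special. Suppose that the genes distinguishing two disease subtypes form a pathway, or that their effects satisfy some intricate constraint. Suppose also that, with this knowledge, $m$ subjects of known subtype suffice to find those genes. If the subtypes are not recorded, is the number of subjects needed bounded by any function of $m$? Fitting the mixture first gives no such bound, because its cost grows with $d$.

This paper shows that such a function exists and finds it up to constants. Our contributions are as follows.

- The mean of any bounded statistic of $m$ labeled observations has an unbiased estimator from $n$ unlabeled observations, with variance $O(m^K/n)$. This holds uniformly over the dimension and the component means, and the rate is minimax optimal in both $m$ and $n$.
- Every test or feature selection procedure that uses $m$ labeled observations can be replaced by one that uses $O(m^K)$ unlabeled observations.
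- Every supervised learner yields an unsupervised one with comparable clustering loss at every parameter value. Here too, order $m^K$ observations are necessary in general.

**Related Work.** The relative value of labeled and unlabeled data was studied by Castelli and Cover (1996) for mixtures with known components. For two Gaussians with unrestricted means and small separation, the two sample complexities differ by a factor of order $\sigma^2/\lambda^2$ (Li et al., 2017; Țifrea et al., 2023). Sharp asymptotic results appear in Lelarge and Miolane (2019) and Ndaoud (2022). Sparse means are treated by Verzelen and Arias-Castro (2017), Löffler et al. (2022) and Azar and Nadler (2024). Each of these papers concerns particular tasks and parameter classes. We are not aware of a published comparison that covers all of them at once.

For bounded means and unknown weights, the mixing distribution can be estimated at the optimal rate $(d/n)^{1/4}+n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). Equal weights allow a better exponent in low dimensions (Hundrieser et al., 2025). Labeled data can resolve distances of order $m^{-1/2}$, so a plug-in guarantee needs $n$ of order at least $dm^2$.

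The risk of a classifier can be estimated without labels if its score is Gaussian within each class (Balasubramanian et al., 2011), or if its loss splits over three conditionally independent views (Steinhardt and Liang, 2016). We assume a Gaussian mixture but place no condition on the classifier.

Our proofs use several classical ideas. Unbiased estimation of a Gaussian smoothing by adding the missing noise goes back to Kolmogorov (1950). Taylor corrections around a preliminary estimate are standard in functional estimation; see Koltchinskii and Li (2023). We also use Newton's identities, Graeffe's root squaring, and the theory of U-statistics (Hoeffding, 1948). Lemma 2 is a Banach algebra analogue of the root perturbation bound of Ostrowski (1940). The rounding step in Theorem 3 adapts the pivot algorithm of Ailon et al. (2008), and the lower bounds use moment matching as in Wu and Yang (2020). The main new ingredient is the multiscale estimator of Section 5.

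## 2 Problem Setup

Fix $K\ge2$ and a known $\sigma>0$. For $\theta=(\mu_1,\dots,\mu_K)\in(\mathbb R^d)^K$, let
$$P_\theta=\frac1K\sum_{j=1}^K\mathcal N(\mu_j,\sigma^2I).$$
An observation is $X=\mu_Y+\sigma Z$, where $Y$ is uniform on $[K]=\{1,\dots,K\}$ and $Z$ is an independent standard normal vector. The means are arbitrary and may coincide. The case $K=2$ is the model of Azizyan et al. (2013).

An *unlabeled sample* consists of independent observations $X_1,\dots,X_n$. A *labeled sample* consists of pairs $(X_i,\pi(Y_i))$, $i\le m$, where $\pi$ is a hidden uniform permutation of $[K]$. The permutation only removes the names of the components. It does not change the minimax risk of any problem that is invariant under reordering the means.

A *labeled statistic* $T$ is a measurable function of the labeled sample with values in the unit ball of a separable Hilbert space. We write $G_T(\theta)=\mathbb E_\theta T$.

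Let $F_\theta(x)$ be the index of the mean nearest to $x$, with ties going to the smallest index. As in Azizyan et al. (2013), the loss of a clustering $F:\mathbb R^d\to[K]$ is
$$L_\theta(F)=\min_\pi P_\theta\big(\{x:F_\theta(x)\ne\pi(F(x))\}\big).$$
For a class $\Theta$, let $R_n(\Theta)$ and $R_m^{\rm lab}(\Theta)$ be the minimax expected losses from unlabeled and labeled samples.

Throughout, $c$ and $C$ are positive constants that **depend only on $K$** and may change from line to line.

## 3 Minimax Bounds

### 3.1 Estimation, testing and feature selection

We first show that unlabeled data can predict the average output of any supervised procedure.

**Theorem 1 (Upper bound).** *Let $n\ge Cm^K$. For every labeled statistic $T$ there is an estimator $\widehat G_n$, based on the unlabeled sample, such that for all $\theta\in(\mathbb R^d)^K$,*
$$\mathbb E_\theta\widehat G_n=G_T(\theta),\qquad \mathbb E_\theta\|\widehat G_n-G_T(\theta)\|^2\le C\,\frac{m^K}{n}.$$

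**Corollary 1.** *Let $\tau$ map a class $\Theta$ to a countable set. Suppose that $m$ labeled observations suffice to find $\tau(\theta)$ with probability at least $2/3$ for all $\theta\in\Theta$. Then for any $0<\delta<1$, $Cm^K\log(2/\delta)$ unlabeled observations suffice to find it with probability at least $1-\delta$.*

**Theorem 2 (Lower bound).** *For every $m$ and $d$ there is a real-valued labeled statistic $T$ such that, for all $n$,*
$$\inf_{\widehat G_n}\sup_\theta\mathbb E_\theta\big(\widehat G_n-G_T(\theta)\big)^2\ge c\min\left\{\frac{m^K}{n},1\right\}.$$
*For any $\lambda>0$, if $d$ is large enough in terms of $K$, $n$ and $\lambda/\sigma$, the supremum may be restricted to means that are pairwise at least $\lambda$ apart.*

Corollary 1 covers every test between two composite hypotheses. It also covers exact recovery of the set of relevant features, with no cost for the $2^d$ possible answers.

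Even $m=2$ is informative. Let $K=2$, and let $F$ be any clustering, with misclassification probability $e$. Let $T=1$ if $F$ and the labels agree on whether two observations belong together, and $T=-1$ otherwise. Then $G_T=(1-2e)^2$. This quantity can therefore be estimated without labels at rate $n^{-1/2}$, in every dimension.

These results do not work by recovering the labels. They hold even when $d$ is so large that the sample cannot be clustered better than by chance.

### 3.2 Clustering

We now turn to the loss $L_\theta$.

**Theorem 3 (Upper bound).** *For every clustering $\widetilde F_m$ learned from $m$ labeled observations, there is a clustering $\widehat F_n$ learned from $n$ unlabeled observations such that, simultaneously for all $\theta$,*
$$\mathbb E_\theta L_\theta(\widehat F_n)\le5(K+1)\,\mathbb E_\theta L_\theta(\widetilde F_m)+\frac Cn+C\exp\left(-\frac{cn}{m^K}\right).$$

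**Theorem 4 (Lower bound).** *Let $d=2$ and $1\le A\le\sqrt m$. There is a class $\Theta=\{\theta_0,\theta_1\}$ such that*
$$R_m^{\rm lab}(\Theta)\le\frac{3K^3}{A^2},\qquad\text{while}\qquad R_n(\Theta)\ge\frac1{10}\quad\text{for all } n\le\frac{m^K}{40A^{2K}}.$$
*At the same sample sizes, the minimax error probability for testing $\theta_0$ against $\theta_1$ is at most $3K^3/A^2$ with labels and at least $3/8$ without them.*

Thus, for a small constant target loss, the worst case over all classes $\Theta$ is
$$n\asymp m^K.$$
Any assumption on the means that frees classification from its dependence on $d$ does the same for clustering. Particular classes can have a smaller gap. For $K=2$ and unrestricted means with small separation $\lambda$, the sample complexities are about $d\sigma^2/\lambda^2$ and $d\sigma^4/\lambda^4$, so the full square appears when $d$ is bounded.

## 4 Proofs of the Lower Bounds

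From now on we rescale so that $\sigma=1$. We use Le Cam's two-point inequality: if two nonnegative losses sum to at least $\gamma$ for every decision, then the larger of the two risks is at least $\gamma(1-\mathrm{TV})/2$. Here $\mathrm{TV}$ is the total variation distance between the two laws of the data.

Both bounds compare a regular polygon with its rotation. For $0<\epsilon\le1$ and $u\in\{0,1\}$, let $\theta_u$ have means
$$\epsilon\left(\cos\frac{(2j+u)\pi}{K},\ \sin\frac{(2j+u)\pi}{K}\right),\qquad j\in[K].$$
Let $p_u$ be the density of $P_{\theta_u}$, and let $\phi$ be the standard normal density on $\mathbb R^2$. The means sum to zero, so Jensen's inequality gives
$$p_u\ge e^{-1/2}\phi.\tag{1}$$

**Proposition 1.** *If $n\epsilon^{2K}\le1/40$, then $\mathrm{TV}(P_{\theta_0}^n,P_{\theta_1}^n)\le1/4$.*

*Proof.* Let $M_{t,u}$ be the average of $\mu_j^{\otimes t}$ over the means of $\theta_u$. Its entries are averages of trigonometric polynomials of degree at most $t$ over $K$ equally spaced angles. Hence $M_{t,0}=M_{t,1}$ for $t<K$. Since $\int\phi(x-a)\phi(x-a')/\phi(x)\,dx=e^{a^Ta'}$,
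$$\int\frac{(p_0-p_1)^2}{\phi}=\sum_{t\ge K}\frac{\|M_{t,0}-M_{t,1}\|^2}{t!}\le4\sum_{t\ge K}\frac{\epsilon^{2t}}{t!}\le3\epsilon^{2K}.$$
By (1), $\mathrm{KL}(P_{\theta_0},P_{\theta_1})\le\chi^2(P_{\theta_0},P_{\theta_1})\le5\epsilon^{2K}$. Pinsker's inequality finishes the proof. $\square$

*Proof of Theorem 2.* Let $B\sim\mathrm{Bin}(m,1/K)$ count the observations with label 1, and let $V$ be the sum of their first coordinates. Take $T=\cos(V/\sqrt m-K\pi/2)$. Then $G_T(\theta)=K^{-1}\sum_j\psi(\mu_j(1))$, where
$$\psi(x)=\mathbb E\left[e^{-B/(2m)}\cos\left(\frac{Bx}{\sqrt m}-\frac{K\pi}2\right)\right].$$
Since $B\le m$ and $\mathbb EB^K\ge(m/K)^K$, we have $\psi^{(K)}(0)\ge cm^{K/2}$ and $|\psi^{(K+1)}|\le m^{(K+1)/2}$.

Keep the first coordinates of the means of $\theta_0$ and $\theta_1$, and set the other $d-1$ coordinates to zero. This does not increase total variation. The two sets of first coordinates have equal moments below order $K$, and their $K$th moments differ by $2^{2-K}\epsilon^K$. By Taylor's theorem, the two values of $G_T$ differ by at least
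$$c(\epsilon\sqrt m)^K-C(\epsilon\sqrt m)^{K+1}.$$
Take $\epsilon=\min\{(40n)^{-1/(2K)},c_0m^{-1/2}\}$, with $c_0$ small in terms of $K$. The squared difference is then at least $c\min\{m^K/n,1\}$. Proposition 1 and Le Cam's inequality give the first claim.

For the second claim, reserve $K$ disjoint blocks of $D$ further coordinates. Add $\lambda$ to one coordinate of $\mu_j$, chosen uniformly in block $j$ and independently over $j$. The means are now separated, and $G_T$ is unchanged. Given $Y_1,\dots,Y_n$, the data in the blocks are independent of each other and of the first coordinates. Each block has $\chi^2$ divergence at most $e^{n\lambda^2}/D$ from pure noise. For large $D$, the two averaged laws of the sample are therefore within total variation $1/2$, and the same argument applies. $\square$

*Proof of Theorem 4.* Take $\epsilon=A/\sqrt m$. Let $V$ be $K/m$ times the sum of the observations with label 1. Given the hidden permutation, $V$ estimates one of the means with mean squared error at most $3K/m$. Vertices of different polygons are at least $2\epsilon\sin(\pi/(2K))\ge2\epsilon/K$ apart. Choosing the polygon with the vertex nearest to $V$ therefore errs with probability at most $3K^3/A^2$. This proves both labeled bounds.

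The clusterings $F_{\theta_0}$ and $F_{\theta_1}$ divide the plane into equal sectors. Under $\phi$, a sector of one meets a sector of the other in mass at most $1/(2K)$. They therefore disagree on mass at least $1/2$ under every matching of labels. By (1) and the triangle inequality under $\phi$, every $F$ satisfies
$$L_{\theta_0}(F)+L_{\theta_1}(F)\ge e^{-1/2}/2.$$
Proposition 1 and Le Cam's inequality give $R_n(\Theta)\ge3e^{-1/2}/16>1/10$, and a testing error of at least $3/8$. $\square$

## 5 Proofs of the Upper Bounds

Let
$$Q=\frac1K\sum_{j=1}^K\mathcal N(\mu_j,I/m)$$
be the mixture with its noise variance divided by $m$. Proposition 2 expresses $G_T$ through $Q$. Proposition 3, the main step, estimates integrals against $Q$.

**Proposition 2.** *For every labeled statistic $T$ there is a measurable function $f$ on $(\mathbb R^d)^K$, not depending on $\theta$, with $\sup\|f\|\le K^K$ and $G_T(\theta)=\int f\,dQ^{\otimes K}$.*

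*Proof.* Let $g(x_1,\dots,x_K)$ be the mean of $T$ when label $j$ has center $x_j$. Then $G_T(\theta)$ is the average of $g(\mu_{j_1},\dots,\mu_{j_K})$ over tuples of distinct indices. Summing over permutations $\omega$ of $[K]$,
$$\mathbf 1\{j_1,\dots,j_K\text{ distinct}\}=\det\big(\mathbf 1\{j_a=j_b\}\big)_{a,b}=\sum_\omega\operatorname{sgn}(\omega)\,\mathbf 1\{j\text{ is constant on each cycle of }\omega\}.$$
Hence
$$G_T(\theta)=\frac1{K!}\sum_\omega\operatorname{sgn}(\omega)K^{|\omega|}g_\omega.$$
Here $|\omega|$ is the number of cycles. The quantity $g_\omega$ is the mean of $T$ when each cycle independently picks a uniform element of the list $\mu_1,\dots,\mu_K$ as the center for all its labels.

This experiment can be simulated from one draw of $Q$ per cycle. If $U\sim\mathcal N(\mu,I/m)$ and $W_1,\dots,W_m$ are independent standard normal vectors, then the points $U+W_i-\overline W$ are independent $\mathcal N(\mu,I)$. Generate $m$ such points for each cycle. Draw $m$ uniform labels, and pair the $i$th label with the $i$th point of its cycle.

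Averaging over the added randomness writes $g_\omega$ as the integral against $Q^{\otimes K}$ of a function bounded by 1. Summing over $\omega$ gives $f$. $\square$

**Proposition 3.** *Let $n\ge Cm^K$. There is a signed measure $\widehat Q$, computed from the unlabeled sample, with the following property. For every $\theta$, and every measurable $f$ from $\mathbb R^d$ to the unit ball of a separable Hilbert space,*
$$\mathbb E_\theta\int f\,d\widehat Q=\int f\,dQ,\qquad \mathbb E_\theta\left\|\int f\,d(\widehat Q-Q)\right\|^2\le C\frac{m^K}{n}.$$

### 5.1 Construction of the estimator

Let $\mathcal A$ be the space of absolutely summable complex combinations of symbols $[x,v]$, where $x\in\mathbb R^d$ and $v\ge0$. With the $\ell^1$ norm and the product
$$[x,v]\,[x',v']=[x+x',v+v'],$$
it is a commutative Banach algebra with a unit. The second entry will record how much noise variance the point $x$ contains.

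Let $N_t(p_1,\dots,p_K)$ be the polynomial that expresses the power sum $z_1^t+\dots+z_K^t$ through the first $K$ power sums. It is homogeneous of weight $t$ when $p_r$ has weight $r$. Define the root squaring map $\Gamma=(N_2,N_4,\dots,N_{2K})$, so that $N_t\circ\Gamma=N_{2t}$. These are polynomial identities, so they hold in $\mathcal A$.

With $z_j=[\mu_j/b,0]$, the polynomial $N_b$ recovers $\sum_j[\mu_j,0]$ from shrunken copies of the mixing distribution. We can estimate those copies by shrinking the observations. Keeping the total noise variance below $1/m$ requires $b\gtrsim m$. However, the sensitivity of $N_b$ can be of order $b^K$, which calls for $b\lesssim\sqrt m$. We meet both requirements by using all the dyadic scales in between, and limiting how often each is used.

Let $b=\lceil3K\sqrt m\,\rceil$ and $b_i=2^ib$. Let $I\ge0$ be the least integer with $b_I\ge2Km$, so that $b_I\le4Km$. Introduce variables $p^{(i)}=(p^{(i)}_1,\dots,p^{(i)}_K)$ for $0\le i\le I$. Their true values, and their estimates from one observation, are
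$$p^{(i)}_{*,r}=\sum_{j=1}^K\left[\frac{r\mu_j}{b_i},0\right],\qquad \widehat p^{\,(i)}_r(X)=K\left[\frac{rX}{b_i},\frac{r^2}{b_i^2}\right].$$
The residuals
$$\rho_i=p^{(i)}-\Gamma(p^{(i+1)}),\qquad 0\le i<I,$$
vanish at $p=p_*$.

For $0\le J\le I$ and scalars $w_0,\dots,w_{J-1}$, define
$$q_J=p^{(J)},\qquad q_i=\Gamma(q_{i+1})+w_i\rho_i\quad(i<J),\qquad \Psi_J(w;p)=N_b(q_0).\tag{2}$$
Expand $\Psi_J$ in monomials $w^\alpha$. Let $H_J(p)$ be the sum of the coefficients of those $w^\alpha$ with $\alpha_i\le3^i$ for every $i<J$. Set $H=H_I$. Since the residuals vanish at $p_*$,
$$H(p_*)=N_b(p_*^{(0)})=\sum_{j=1}^K[\mu_j,0].\tag{3}$$

Call $r/b_i$ the *length* of the variable $p_r^{(i)}$. The *cost* of a monomial is the sum of the squared lengths of its factors.

**Lemma 1.** *Every monomial of $H$ has degree at most $b_I$ and cost less than $1/m$.*

*Proof.* The $r$th entries of $\rho_i$ and $q_i$ are homogeneous of total length $r/b_i$. Hence every monomial of $H$ has total length 1. Each factor has length at least $1/b_I$, which bounds the degree.

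The coefficient of $w^\alpha$ in $\Psi_I$ is a linear combination of products of $\alpha_i$ entries of each $\rho_i$ with a monomial in $p^{(I)}$. A monomial in an entry of $\rho_i$ costs at most $(K/b_i)^2$. The monomial in $p^{(I)}$ has total length at most 1 and factors of length at most $K/b_I$, so it costs at most $K/b_I$. The total cost is at most
$$\frac{K^2}{b^2}\sum_{i\ge0}\left(\frac34\right)^i+\frac K{b_I}\le\frac4{9m}+\frac1{2m}<\frac1m.\qquad\square$$

Define $\widehat H\in\mathcal A$ as a U-statistic. In each monomial of $H$, replace the factors by their estimates $\widehat p$ from distinct observations, and average over all such choices. This is possible when $n\ge4Km$.

Finally, obtain $\widehat Q$ from $\widehat H/K$ by replacing each symbol $[x,v]$ with the Gaussian measure that has mean $x$ and variance $1/m-v$ in every direction. Lemma 1 ensures that this variance is positive.

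### 5.2 Bounding the derivatives

Say that $p\in\mathcal A^K$ has *radius at most $\kappa$* if $\|N_t(p)\|\le K\kappa^t$ for all $t\ge1$. Each $p_*^{(i)}$ has radius at most 1. If $p$ has radius at most $\kappa$, then $\Gamma(p)$ has radius at most $\kappa^2$.

**Lemma 2.** *Suppose that $p$ has radius at most $\kappa$, where $\kappa\ge1$, and that $\max_r\|p'_r-p_r\|\le\eta^K$, where $0<\eta\le1$. Then $p'$ has radius at most $\kappa e^{C\eta}$.*

*Proof.* Dividing $p_r$ and $p_r'$ by $\kappa^r$, we may assume $\kappa=1$. By Newton's identities, the formal series
$$D_p(x)=\exp\Big(-\sum_{t\ge1}N_t(p)\,x^t/t\Big)$$
is a polynomial of degree at most $K$, whose coefficients are fixed polynomials in $p$. Since $\|p_r\|\le K$, the difference $E=D_{p'}-D_p$ has coefficients of norm at most $\epsilon=C\eta^K$. It has no constant term.

Write $f\ll g$ if the norm of each coefficient of $f$ is at most the corresponding coefficient of $g$. By hypothesis, $-\log D_p\ll-K\log(1-x)$, and hence $1/D_p\ll(1-x)^{-K}$. Therefore
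$$\sum_{t\ge1}\frac{N_t(p')}{t}x^t=-\log D_p-\log\left(1+\frac E{D_p}\right)\ll-\log\Big((1-x)^K-\epsilon(x+\dots+x^K)\Big).$$
The coefficient of $x^t$ on the right is $t^{-1}\sum_j\zeta_j^t$, where $\zeta_1,\dots,\zeta_K$ are the roots of
$$(\zeta-1)^K=\epsilon(\zeta^{K-1}+\dots+1).$$
A root with $|\zeta|\ge1$ satisfies $(|\zeta|-1)^K\le K\epsilon|\zeta|^{K-1}$. This gives first $|\zeta|\le C$, and then $|\zeta|\le1+C\eta$. Thus $\|N_t(p')\|\le K(1+C\eta)^t$. $\square$

For an array $\Delta$ of elements of $\mathcal A$, let $\|\Delta\|$ be the largest norm of an entry. Let $H^{[l]}(\Delta)$ be the part of $H(p_*+\Delta)$ that is homogeneous of degree $l$ in $\Delta$.

**Lemma 3.** *If $1\le l\le b_I$ and $\|\Delta\|\le1$, then $\|H^{[l]}(\Delta)\|\le(Cm^K/l)^{l/2}$.*

*Proof.* Let $J=\min\{I,\lceil\log_3l\rceil\}$. We first show that $H$ and $H_J$ have the same part of degree $l$ at $p_*$. This is trivial if $J=I$, so suppose $J<I$.

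Setting $w_i=1$ for all $i\ge J$ in the recursion for $\Psi_I$ gives $q_J=p^{(J)}$, and so turns $\Psi_I$ into $\Psi_J$. Hence $H_J-H$ is a sum of coefficients of monomials $w^\alpha$ in $\Psi_I$ that have $\alpha_i>3^i$ for some $i\ge J$. Every term in such a coefficient contains more than $3^J\ge l$ entries of residuals. Each of these entries vanishes at $p_*$, so the term contributes nothing in degree $l$.

Next put $\eta=l/b_J$. If $J=I$, then $\eta\le1$ by assumption. If $J<I$, then $2^J\ge\sqrt l$ and $b\ge\sqrt{4Km}\ge\sqrt l$, so again $\eta\le1$.

Evaluate (2) at $p=p_*+z\Delta$, with $|z|\le c\eta^K$ and all $|w_i|\le2$. The map $\Gamma$ is a fixed polynomial, and $\|p_*\|\le K$. So for small $c$, every entry of $z\Delta$ and of $w_i\rho_i$ has norm at most $\eta^K$. By Lemma 2, $q_i$ has radius at most $\kappa_i$, where
$$\kappa_J=e^{C\eta},\qquad \kappa_i=\kappa_{i+1}^2e^{C\eta}.$$
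Thus $\log\kappa_0\le C\eta\,2^{J+1}$, and
$$\|\Psi_J(w;p)\|\le K\kappa_0^b\le Ke^{2C\eta b_J}=Ke^{2Cl}.$$

By Cauchy's estimate, the coefficient of $w^\alpha$ has norm at most $2^{-|\alpha|}Ke^{2Cl}$. Summing over $\alpha$ and using $2^J\le2l^{2/3}$ gives
$$\|H_J(p_*+z\Delta)\|\le2^JKe^{2Cl}\le C^l.$$
Cauchy's estimate in $z$ now yields
$$\|H^{[l]}(\Delta)\|\le C^l\left(\frac{b_J}{l}\right)^{Kl}\le C^l\,m^{Kl/2}\,l^{-Kl/3}.$$
The lemma follows because $K/3\ge1/2$. $\square$

*Proof of Proposition 3.* Let $B_l$ be the symmetric $l$-linear map whose diagonal is $H^{[l]}$. With independent uniform signs $s_i$,
$$B_l(\Delta_1,\dots,\Delta_l)=\frac1{l!}\,\mathbb E\Big[s_1\cdots s_l\,H^{[l]}\Big(\sum_is_i\Delta_i\Big)\Big].$$
The norm of $B_l$ is therefore at most $l^l/l!\le e^l$ times the bound in Lemma 3.

Let $\Delta(X)=\widehat p(X)-p_*$, so that $\|\Delta(X)\|\le2K$. Expanding each monomial gives
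$$\widehat H=H(p_*)+\sum_{l=1}^{b_I}\binom nl^{-1}\sum_{i_1<\dots<i_l}B_l\big(\Delta(X_{i_1}),\dots,\Delta(X_{i_l})\big).\tag{4}$$

For $v\le1/m$, define $\Lambda[x,v]=\mathbb Ef\big(x+\sqrt{1/m-v}\,Z\big)$, and extend $\Lambda$ linearly. This map has norm at most 1, and by Lemma 1 it applies to every term in (4). We have $\Lambda\widehat H=K\int f\,d\widehat Q$. By (3), $\Lambda H(p_*)=K\int f\,dQ$.

If $X\sim P_\theta$ and $v+a^2\le1/m$, then adding Gaussian variances gives
$$\mathbb E\,\Lambda\big([x,v]\cdot K[aX,a^2]\big)=\Lambda\Big([x,v]\cdot\sum_j[a\mu_j,0]\Big).$$
By Lemma 1, this identity applies to each factor of each monomial of $H$. Hence the kernel
$$h_l(x_1,\dots,x_l)=\Lambda B_l\big(\Delta(x_1),\dots,\Delta(x_l)\big)$$
has mean zero in each argument when the others are fixed. This proves unbiasedness. It also shows that, after applying $\Lambda$, the terms of (4) with different index sets are orthogonal.

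Finally, $\sup\|h_l\|^2\le(Cm^K/l)^l$ and $\binom nl\ge(n/l)^l$. Therefore
$$\mathbb E_\theta\left\|\int f\,d(\widehat Q-Q)\right\|^2\le\sum_{l=1}^{b_I}\binom nl^{-1}\sup\|h_l\|^2\le\sum_{l\ge1}\left(\frac{Cm^K}{n}\right)^l.$$
The last sum is at most $2Cm^K/n$ once $n\ge2Cm^K$. $\square$

### 5.3 Proofs of the theorems

*Proof of Theorem 1.* Take $K$ disjoint batches of $\lfloor n/K\rfloor$ observations. Compute $\widehat Q_1,\dots,\widehat Q_K$ from them, and let $\epsilon=Cm^K/n\le1$ be the bound that Proposition 3 gives for each. With $f$ from Proposition 2, define
$$\widehat G_n=\int f\,d(\widehat Q_1\otimes\dots\otimes\widehat Q_K).$$
Each $\widehat Q_i$ has total variation bounded by a deterministic number, so Fubini's theorem applies. By independence, $\widehat G_n$ is unbiased.

We claim that with $q$ factors and $\sup\|f\|\le1$, the variance of such an integral is at most $(1+\epsilon)^q-1$. The case $q=1$ is Proposition 3. For $q>1$, let
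$$S(x)=\int f(x,\cdot)\,d(\widehat Q_2\otimes\dots\otimes\widehat Q_q).$$
By induction, $\mathbb E\|S(x)\|^2\le(1+\epsilon)^{q-1}$ for every $x$. The error is the sum of two orthogonal terms,
$$\int S\,d(\widehat Q_1-Q)+\int(S-\mathbb ES)\,dQ.$$
For the first, view $S(x)$ as an element of the Hilbert space of square-integrable functions of the other batches. Proposition 3 bounds its second moment by $\epsilon(1+\epsilon)^{q-1}$. For the second, Jensen's inequality and induction give $(1+\epsilon)^{q-1}-1$. This proves the claim.

The variance of $\widehat G_n$ is thus at most $K^{2K}\big((1+\epsilon)^K-1\big)\le Cm^K/n$. $\square$

*Proof of Corollary 1.* Let $T\in\ell^2$ be the basis vector indexed by the output of the labeled procedure, averaged over any internal randomness. The coordinate of $G_T(\theta)$ at $\tau(\theta)$ is at least $2/3$, and all other coordinates are at most $1/3$.

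By Theorem 1, a batch of $Cm^K$ observations gives $\|\widehat G-G_T(\theta)\|<1/6$ with probability at least $3/4$. On that event the largest coordinate of $\widehat G$ identifies $\tau(\theta)$. Take a majority vote over $O(\log(2/\delta))$ batches. $\square$

*Proof of Theorem 3.* We may assume $n\ge Cm^K$, since otherwise the bound is trivial.

*The estimator.* For $x,a\in\mathbb R^d$, let $T_{x,a}=\mathbf 1\{\widetilde F_m(x)=\widetilde F_m(a)\}$. Divide half of the sample into batches of size $Cm^K$, and estimate $\mathbb E_\theta T_{x,a}$ on each batch by Theorem 1. The construction is jointly measurable in $x$, $a$ and the data. Write $x\sim a$ if more than half of the estimates exceed $1/2$.

From the other half, form $K$ pools of $N=\lfloor n/(2K)\rfloor$ points. Start with $U_1=\mathbb R^d$. In round $j$, let the pivot $a_j$ be the first point of pool $j$ that lies in $U_j$. Assign $\{x\in U_j:x\sim a_j\}$ to cluster $j$, and let $U_{j+1}$ be what remains. If there is no pivot, assign nothing in that round. After $K$ rounds, assign the remainder to cluster 1. This defines $\widehat F_n$.

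*Accuracy of the relation.* Let $e(x)$ be the probability that $\widetilde F_m(x)\ne F_\theta(x)$, after $\widetilde F_m$ is relabeled to attain its loss. Call $x$ *good* if $e(x)\le1/5$. By Markov's inequality, the points that are not good have $P_\theta$-mass
$$\beta\le5\,\mathbb E_\theta L_\theta(\widetilde F_m).$$
If $x$ and $a$ are good, then $\mathbb E_\theta T_{x,a}$ is within $2/5$ of $\mathbf 1\{F_\theta(x)=F_\theta(a)\}$. Each batch has estimation error below $1/10$ with probability at least $3/4$. By Hoeffding's inequality, the relation $\sim$ is wrong at such a pair with probability at most $\delta=C\exp(-cn/m^K)$.

Let $W(a)$ be the set of good $x$ for which the relation is wrong at $(x,a)$. Call $a$ *reliable* if it is good and $P_\theta(W(a))\le\sqrt\delta$. By Fubini's theorem and Markov's inequality, the mass $\beta'$ of unreliable points satisfies $\mathbb E\beta'\le\beta+\sqrt\delta$.

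*Accuracy of the rounds.* Condition on $\sim$. Say that round $j$ *fails* if it has no pivot, or if $a_j$ is unreliable, or if $a_j\in\bigcup_{i<j}W(a_i)$. Let $u_j=P_\theta(U_j)$. When it exists, the pivot has law $P_\theta$ conditioned on $U_j$. So, given any history with no earlier failure,
$$u_j\,\mathbb P(\text{round }j\text{ fails})\le u_j(1-u_j)^N+\beta'+K\sqrt\delta\le\frac1N+\beta'+K\sqrt\delta.\tag{5}$$

The pivots chosen before the first failure lie in different cells of $F_\theta$. Match each of their clusters to the cell of its pivot. A good point outside their sets $W(a_i)$ is assigned correctly if it is assigned in one of those rounds. If no round fails, the pivots represent all the cells, so every such point is assigned in some round.

Hence $L_\theta(\widehat F_n)$ is at most $\beta+K\sqrt\delta$, plus $u_j$ if the first failure occurs in round $j$. Summing (5) over the rounds gives
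$$\mathbb E_\theta L_\theta(\widehat F_n)\le(K+1)\beta+\frac KN+C\sqrt\delta,$$
which is the stated bound. $\square$

## 6 Conclusion

For $K$ isotropic Gaussians with equal weights and known variance, $m$ labeled observations can be replaced by order $m^K$ unlabeled ones, and in general by no fewer. This applies to testing, feature selection and clustering, in every dimension and at every separation. The benefit of sparsity found by Azizyan et al. (2013) is thus one case of a general principle: any structure in the means that helps classification also helps clustering, at a polynomial price.

The results concern sample size only. Our estimator is built from U-statistics of degree $O(m)$, and we do not claim that it can be computed efficiently as $m$ grows.

Some condition on the weights is necessary. If the means coincide, the labels reveal the weights, while the unlabeled data carry no information about them. We leave open the corresponding exponents for known unequal weights and for unknown variance.

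## References

- Ailon, N., Charikar, M. and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*.
- Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.
- Azizyan, M., Singh, A. and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. arXiv:1306.2035.
- Balasubramanian, K., Donmez, P. and Lebanon, G. (2011). Unsupervised supervised learning II: training margin based classifiers without labels. arXiv:1003.0470.
- Castelli, V. and Cover, T. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory*.
- Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*.
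- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. Preprint.
- Kolmogorov, A. N. (1950). Unbiased estimates. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.
- Li, T., Yi, X., Caramanis, C. and Ravikumar, P. (2017). Minimax Gaussian classification and clustering. *AISTATS*.
- Löffler, M., Wein, A. and Bandeira, A. (2022). Computationally efficient sparse clustering. arXiv:2005.10817.
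- Ndaoud, M. (2022). Sharp optimal recovery in the two-component Gaussian mixture model. arXiv:1812.08078.
- Ostrowski, A. (1940). Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent. *Acta Mathematica*.
- Steinhardt, J. and Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. arXiv:1606.05313.
- Țifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557.
- Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. arXiv:1405.1478.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.
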